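# OPTIMAL MEASUREMENT DESIGNS FOR MULTIPLE TYPES OF MANY FEATURES NEAR A GAUSSIAN FACTOR MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a multi-platform study, the outcome is known for a whole cohort, and a fixed budget must be divided among subjects and assays. We find the exact asymptotic minimax prediction error over all sequential measurement plans and all estimators. The outcome follows a linear or logistic model with nonvanishing effects, and the number of features diverges at any rate slower than the cohort size. The feature distribution ranges over a shrinking nonparametric neighborhood of a Gaussian factor model whose common factors, if any, are pervasive. The minimax constant solves a convex problem whose dimension does not depend on the number of features. For a linear outcome with all types assayed together, the best design is a constrained least favorable prior for a normal mean. As the sampling fraction tends to zero, extreme-outcome sampling is optimal only below a sharp signal threshold, and at any fixed signal the best design samples the interior of the outcome range. No such two-phase design improves on random sampling by a factor exceeding $1/R^2$. With many exchangeable types, assaying one type first raises this ceiling to $1/R_s^2$, where $R_s^2$ is the partial $R^2$ given the common factors.

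**Key words and phrases:** Bounded normal mean, Extreme-outcome sampling, Factor models, Minimax risk, Missing by design, Multi-phase studies

## 1. Introduction

Large cohorts now hold clinical outcomes and stored specimens for far more people than can be profiled on every molecular platform. Much of the missing data in such studies is therefore created by the investigators, who decide which subjects to assay, on which platforms, and in what order.

Wong, Zeng, and Lin (2023) developed a penalized-likelihood analysis of the resulting data. They linked the platforms through common and type-specific Gaussian factors, and proved consistency when the number of features grows as a power of the sample size below $1/5$. In their simulations, assaying subjects with extreme outcomes generally gave better results than assaying random subjects. Their theory takes the missing-data mechanism as given. It leaves open which mechanism should be chosen and how much the choice can gain.

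Existing design theory mostly concerns a fixed number of expensive covariates that are measured together. Robins, Hsieh, and Newey (1995) and Breslow, McNeney, and Wellner (2003) obtained the semiparametric information bound for a given two-phase design. In general, this bound is defined through an integral equation. Tao, Zeng, and Lin (2020) optimized it when the effects of the expensive covariates tend to zero, and obtained designs that favor extreme residuals; see also Lin, Zeng, and Tang (2013) and Bjørnland et al. (2018). Other work optimizes the variance of a weighted estimator (Reilly, 1996; Chen and Lumley, 2020), searches numerically over designs (Espin-Garcia, Craiu, and Bull, 2021), or starts from a full-data efficient influence function (Wang, Wang, and Miao, preprint).

Multi-platform studies differ in three ways. The number of coefficients is large. The features together may explain a sizable part of the outcome, even if each effect is small. Finally, one assay can inform the decision to run another, which produces nonmonotone patterns that depend on partially observed variables.

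We show that the first difference makes the other two tractable. Suppose that there are $K$ types, $N$ subjects, and $p=o(N)$ features with $p\to\infty$. We allow the feature distribution to vary freely in a shrinking neighborhood of a Gaussian factor model with pervasive common factors. The minimax prediction error is then asymptotically $pV^*/N$, where $V^*$ is the value of a design problem with only $K+1$ normal variables. The lower bound covers every sequential plan. A random pilot followed by a subject-by-subject rule approaches it.

For a linear outcome, this reduction gives explicit answers. If all types are assayed together, the design problem is that of finding a least favorable prior for a normal mean. In the limit of small sampling fractions, the threshold of Casella and Strawderman (1981) determines when extreme-outcome sampling is optimal. At a fixed signal, the optimal design converges to the squared-cosine density of Bickel (1981). If the types can be assayed in sequence, the common factors allow one platform to screen subjects for the others, and we find the limiting value of this screening for exchangeable types.

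Section 2 defines the problem, and Section 3 constructs the design and estimator. Section 4 gives the minimax theorem, and Section 5 derives the optimal designs for a continuous outcome. Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2. Model, measurement plans, and the reduced experiment

Let $S=(S^{(1)\mathrm T},\ldots,S^{(K)\mathrm T})^{\mathrm T}$, where $S^{(k)}$ has dimension $p_k$ and $p=\sum_kp_k$. Partition $\beta$ in the same way. We consider the two outcome models
$$Y\mid S\sim N(\alpha+\beta^{\mathrm T}S,\sigma^2)\qquad\text{and}\qquad \operatorname{logit}P(Y=1\mid S)=\alpha+\beta^{\mathrm T}S .$$
Let $f$ denote the conditional density of $Y$, and let $\mu$ denote the inverse link. In the logistic model, $\sigma$ is omitted throughout.

The *reference distribution* $G_0$ of $S$ is given by
$$S^{(k)}=\Psi_kU+E_k,\qquad U\sim N(0,I_r),\qquad E_k\sim N(0,\Xi_k),\tag{2.1}$$
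where $U,E_1,\ldots,E_K$ are independent. Each $\Xi_k$ is an arbitrary positive-definite matrix, so type-specific factors are allowed. Write $\mathrm E_0$ for expectation under (2.1), and $\|x\|_0=(\mathrm E_0x^2)^{1/2}$.

The true distribution $G$ of $S$ need not be Gaussian or have a factor structure. Given reference values $(\alpha_0,\beta_0,\sigma_0)$, let $\mathcal N_N$ be the set of $(\alpha,\beta,\sigma,G)$ with
$$|\alpha-\alpha_0|+|\sigma-\sigma_0|+\sum_k\|(\beta_k-\beta_{0k})^{\mathrm T}S^{(k)}\|_0+\Big\|\frac{\mathrm dG}{\mathrm dG_0}-1\Big\|_0\le\delta_N .$$

The outcomes of $N$ independent subjects are observed at the start. Observing $S_i^{(k)}$ costs $c_k\ge0$, where $\sum_kc_k=1$. A type that is available for everyone has cost zero. A *measurement plan* repeatedly chooses a subject and a type to assay, using external randomization and all data observed so far. It may spend at most $\rho N$, where $0<\rho<1$. For a plan and an estimator $\widehat\beta$, define
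$$\mathcal R_N(\ell)=\sup_{\mathcal N_N}\mathrm E\min\Big\{\ell,\ \frac Np\|(\widehat\beta-\beta)^{\mathrm T}S\|_0^2\Big\}.$$
This is the normalized prediction error, truncated at $\ell$ as usual in local minimax theory. Computing the prediction error under $G$ instead of $G_0$ changes it by a factor $1+O(\delta_N)$.

The reference linear predictor decomposes as
$$\beta_0^{\mathrm T}S=\sum_{k=0}^K\tau_{Nk}\zeta_k,\qquad \tau_{N0}\zeta_0=\sum_{k=1}^K\beta_{0k}^{\mathrm T}\Psi_kU,\qquad \tau_{Nk}\zeta_k=\beta_{0k}^{\mathrm T}E_k\quad(k\ge1),$$
where $\tau_{Nk}\ge0$ and $\zeta=(\zeta_0,\ldots,\zeta_K)^{\mathrm T}$ is standard normal. When $r=0$, we set $\tau_{N0}=0$ and omit $\zeta_0$. Let $\tau$ be the limit of $\tau_N$, and put $\omega=(\tau,\alpha_0,\sigma_0)$.

The *reduced experiment* has a single subject, whose outcome has linear predictor $\alpha_0+\tau^{\mathrm T}\zeta$. Assaying type $k$ reveals $\zeta_0$ and $\zeta_k$. Let $\mathcal F_B$ be the information available after the types in $B$ have been assayed, so that $\mathcal F_\varnothing$ is generated by $Y$.

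A *protocol* $q$ is a randomized rule that assays types one at a time on this subject and then stops. Let $A$ be the final set of assayed types, $O$ consist of $A$ and the observed variables, and $C(q)=\mathrm E\sum_{k\in A}c_k$. Let $D$ be the derivative of $\log f$ with respect to the linear predictor. Define
$$J_k(q)=\inf_m\mathrm E\big[1(k\in A)\{\mathrm E(D-m(\zeta)\mid O)\}^2\big],\tag{2.2}$$
$$V(q)=\sum_{k=1}^K\frac{w_k}{J_k(q)},\qquad V^*=\inf_{q:\,C(q)\le\rho}V(q),\tag{2.3}$$
where $m$ ranges over square-integrable functions and $w_k=\lim p_k/p$. Simple random sampling of complete subjects gives $V=1/(\rho\,\mathrm ED^2)$, so $V^*$ is finite.

The quantity $J_k$ is the information about a typical coefficient of type $k$. The function $m$ represents a small unknown dependence of the corresponding feature on the components of the linear predictor. Among the selected subjects, such a dependence can imitate a direct effect on the outcome.

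## 3. Construction of the design and estimator

Problem (2.3) is convex, and its dual involves only a backward induction. Take $\lambda\ge0$, real numbers $u_k$, and measurable functions $m_k$ of at most linear growth. Set $g_{kB}=\mathrm E\{u_kD-m_k(\zeta)\mid\mathcal F_B\}$. Starting from $B=\{1,\ldots,K\}$, define
$$\Phi_B=\max\Big\{\sum_{k\in B}(w_kg_{kB}^2-\lambda c_k),\ \max_{l\notin B}\mathrm E(\Phi_{B\cup\{l\}}\mid\mathcal F_B)\Big\}.$$

**Proposition 1.** *The infimum in (2.3) is attained, and*
$$V^*=\sup_{\lambda,u,m}\Big(2\sum_kw_ku_k-\lambda\rho-\mathrm E\Phi_\varnothing\Big).\tag{3.1}$$
*Moreover, $V^*$ is lower semicontinuous in $\omega$.*

The estimator uses a protocol $q$ and bounded functions $a_k(O)$ that vanish when $k\notin A$. For a pilot fraction $\kappa\in(0,1/2)$, put $H_k=\mathrm E(a_kD)$ and
$$\mathcal V(q,a)=\sum_k\frac{w_k}{H_k^2}\Big[\frac{\mathrm Ea_k^2}{1-2\kappa}+\frac{\mathrm E\{\mathrm E(a_k\mid\zeta)^2\}}{\kappa}\Big].$$
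Fix a tolerance $\gamma>0$. We call $(q,a)$ *adequate at* $\omega$ if
$$C(q)+2\kappa<\rho,\qquad \min_kH_k>0,\qquad \mathcal V(q,a)<(1+\gamma)V^*.\tag{3.2}$$
By Lemma 1 in the Appendix, a finite list of pairs suffices on a compact parameter set: for each parameter value, one pair is adequate throughout a ball of fixed radius around it.

Split the cohort at random into groups $\mathcal I_1$ and $\mathcal I_2$ of size $\lfloor\kappa N\rfloor$, and a remainder $\mathcal I_3$. Let $\mathbb P_j$ denote the average over $\mathcal I_j$. Assay all types on $\mathcal I_1\cup\mathcal I_2$. The set $\mathcal K$ and constant $C_0$ below are those of condition (C2) in Section 4.

*Step 1.* On $\mathcal I_1$, compute the maximum likelihood estimator $(\widetilde\alpha,\widetilde\beta,\widetilde\sigma)$ of the outcome model. Restrict $(\alpha,\sigma)$ to its range in $\mathcal K$, and impose $\mathbb P_1(\beta_k^{\mathrm T}S^{(k)})^2\le2C_0$ for each $k$.

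*Step 2.* Using the inner product $\mathbb P_1(xy)$ on linear functions of $S$, construct the following quantities.

- The vector $\widetilde F_k$ consists of the leading $r$ canonical variates of type $k$ with respect to one other type.
- The variable $\widetilde\zeta_0^{(k)}$ is the normalized projection of $\widetilde\beta^{\mathrm T}S$ on $\widetilde F_k$.
- The variable $\widetilde\zeta_k$ is the normalized residual of $\widetilde\beta_k^{\mathrm T}S^{(k)}$ after projection on $\widetilde F_k$.
- The vector $\widetilde Z_k$ is an orthonormal basis for the linear functions of $S^{(k)}$ orthogonal to $(\widetilde F_k,\widetilde\zeta_k)$.
- The vector $\widetilde T$ is an orthonormal basis for the linear functions of $S$ orthogonal to $\widetilde Z=(\widetilde Z_1,\ldots,\widetilde Z_K)$. Its dimension is $K(r+1)$.

The normalizing constants of $\widetilde\zeta_0^{(1)},\widetilde\zeta_1,\ldots,\widetilde\zeta_K$, together with $(\widetilde\alpha,\widetilde\sigma)$, give an estimate $\widetilde\omega$. Project it onto $\mathcal K$.

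*Step 3.* Choose the pair $(q,a)$ that the list assigns to $\widetilde\omega$. Apply $q$ independently to each subject in $\mathcal I_3$. In doing so, replace $\zeta_k$ by $\widetilde\zeta_k$, and replace $\zeta_0$ by $\widetilde\zeta_0^{(l)}$, where $l$ is the first type assayed on that subject. Let $\widetilde a_k$ be the resulting value of $a_k$. If the budget would be exceeded, stop and report $\widetilde\beta$.

*Step 4.* Let $\bar a_k(S)$ be the mean of $\widetilde a_k$ given $S$ when $Y$ is drawn from the fitted outcome model and Step 3 is applied. Set
$$\widehat\Delta_k=H_k(\widetilde\omega)^{-1}\big[\mathbb P_3(\widetilde Z_k\widetilde a_k)-\mathbb P_2\{\widetilde Z_k\bar a_k(S)\}\big].\tag{3.3}$$
This is computable because $\widetilde a_k=0$ when type $k$ is missing. On $\mathcal I_2$, take one Newton step from zero in the regression of $Y$ on $(1,\widetilde T)$ with offset $\widetilde\alpha+\widetilde\beta^{\mathrm T}S$. Let $\widehat\Delta_0$ be the resulting coefficient of $\widetilde T$. The final estimator is defined by
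$$\widehat\beta^{\mathrm T}S=\widetilde\beta^{\mathrm T}S+\widehat\Delta_0^{\mathrm T}\widetilde T+\sum_{k=1}^K\widehat\Delta_k^{\mathrm T}\widetilde Z_k .$$

## 4. Asymptotic minimax risk

We impose the following conditions as $N\to\infty$.

(C1) The quantities $K$, $r$, $c_k$, $\rho$, $\alpha_0$, and $\sigma_0$ are fixed. Also, $p\to\infty$, $p/N\to0$, and $p_k/p\to w_k>0$.

(C2) We have $\tau_N\to\tau$ and $\|\beta_{0k}^{\mathrm T}S^{(k)}\|_0^2\le C_0$. The vector $\omega$ is interior to a compact box $\mathcal K$ on which $\sigma$ and all $\tau_k$ are positive. The coordinate $\tau_0$ is omitted when $r=0$.

(C3) Either $r=0$, or $K\ge2$ and $\lambda_{\min}(\Psi_k^{\mathrm T}\Xi_k^{-1}\Psi_k)\to\infty$ for every $k$.

(C4) The radius satisfies $\delta_N\to0$ and $N\delta_N^2/p\to\infty$.

**Remark 1.** No sparsity is assumed, and (C1) covers the whole range of diverging $p$ in which the complete-data rate $p/N$ tends to zero. Condition (C3) says that each type determines the common factors in the limit. Condition (C4) makes the neighborhood large relative to the estimation error. A study that always assays the types together is covered by taking $K=1$ and $r=0$, with an arbitrary covariance matrix.

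**Theorem 1.** *Under conditions (C1)–(C4), the following statements hold for both outcome models.*

1. *For every sequence of measurement plans and estimators,*
$$\lim_{\ell\to\infty}\liminf_{N\to\infty}\mathcal R_N(\ell)\ge V^* .$$
2. *For every $\gamma>0$, the procedure of Section 3, with $\kappa$ and the list given by Lemma 1, satisfies*
$$\limsup_{N\to\infty}\mathcal R_N(\ell)\le(1+\gamma)V^*\qquad\text{for all }\ell .$$
3. *Suppose that a fixed protocol $q$, in which the choice of $A$ depends only on $Y$, is applied independently to all subjects. Then part 1 holds with $V(q)$ in place of $V^*$.*

**Remark 2.** The procedure uses $r$, $\mathcal K$, and $C_0$, but does not otherwise know the reference parameters or $G_0$. The lower bound applies even to procedures that know them. Thus, adaptation across subjects is needed only through one pilot. Adaptation within a subject can matter a great deal, as Theorem 3 shows.

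**Remark 3.** When $K=1$, a protocol is a selection probability $q(Y)$, and
$$J_1(q)=\mathrm E\{q(Y)\operatorname{var}(D\mid\tau^{\mathrm T}\zeta,\text{ selected})\}.$$
At $\tau=0$, this is the criterion of Tao, Zeng, and Lin (2020) without inexpensive covariates. With nonzero effects, the variance is conditional on the linear predictor, which is unobserved when subjects are selected. This conditioning is responsible for the results of Section 5.

**Remark 4.** Formula (2.2) is a score projection of the kind used by Robins, Rotnitzky, and Zhao (1994). In fixed dimension, Armstrong (2022) showed that efficiency bounds can persist under adaptive experimental designs. Here, the projection separates by type in all but a bounded number of directions, and those remaining directions contribute negligibly to the prediction error.

## 5. Optimal designs for a continuous outcome

This section concerns the constants $V(q)$ and $V^*$ in the linear model. Thus, all limits below are taken after $N\to\infty$. Write $\sigma=\sigma_0$ and center $Y$. The *gain* of a protocol over simple random sampling is $e(q)=\sigma^2/\{\rho V(q)\}$, and the best gain is $e^*=\sigma^2/(\rho V^*)$. Put
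$$R^2=\frac{\|\tau\|^2}{\|\tau\|^2+\sigma^2},\qquad \tau_s^2=\sum_{k=1}^K\tau_k^2,\qquad R_s^2=\frac{\tau_s^2}{\tau_s^2+\sigma^2}.$$

A *two-phase design* assays all types with probability $q(Y)$ and none otherwise. Because (2.2) is nondecreasing in $q(Y)$, we take $\mathrm Eq(Y)=\rho$. Let $z$ be the upper $\rho/2$ quantile of the standard normal distribution, and define
$$\bar Y=\frac{Y}{z\operatorname{sd}(Y)},\qquad M=\frac{z\|\tau\|}{\sigma},\qquad \vartheta=M\bar Y .$$
Extreme-outcome sampling is the design $q_{\mathrm{ext}}=1(|\bar Y|>1)$.

For a prior $Q$, let $\mathcal B(Q)$ be the Bayes risk of estimating a mean from one normal observation with unit variance, under squared error. Let $\mathcal B_M$ be the maximum of $\mathcal B(Q)$ over priors on $[-M,M]$. The maximizing prior is unique and has finite support (see Johnstone, 2019, Section 4.6). It puts mass $1/2$ at each endpoint if and only if $M\le M_0$, where $M_0\approx1.057$ (Casella and Strawderman, 1981).

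**Theorem 2.** *For a two-phase design $q$, let $Q$ be the distribution of $\vartheta$ among the selected subjects.*

1. *The gain is $e(q)=\mathcal B(Q)/R^2<1/R^2$. The best two-phase design $q^*$ is unique almost everywhere. It selects exactly those subjects for whom the risk at $\vartheta$ of the Bayes rule for $Q^*$ exceeds a constant.*
2. *Suppose that $\rho\to0$ and $M\to M_\infty\in(0,\infty)$. Then $R^2e(q^*)\to\mathcal B_{M_\infty}$, and $Q^*$ converges weakly to the least favorable prior on $[-M_\infty,M_\infty]$. Moreover, $e(q_{\mathrm{ext}})/e(q^*)\to1$ if and only if $M_\infty\le M_0$.*
3. *Suppose that $\rho\to0$ with $R^2\in(0,1)$ fixed. Then*
$$e(q^*)=\frac1{R^2}\Big\{1-\frac{\pi^2+o(1)}{M^2}\Big\},\qquad e(q_{\mathrm{ext}})\to0 .$$
*Under $q^*$, the distribution of $\bar Y$ among the selected subjects converges weakly to the density $\cos^2(\pi t/2)$ on $[-1,1]$.*

**Remark 5.** The best design makes the outcome as hard as possible to predict from the linear predictor. Two distant tails fail in this respect, because the linear predictor reveals which tail a subject came from. In part 3, a vanishing fraction of the optimal sample lies in the region used by extreme-outcome sampling. By part 3 of Theorem 1, no choice of estimator repairs the loss from using $q_{\mathrm{ext}}$.

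We next allow the types to be assayed separately.

**Theorem 3.** *Suppose that all costs are positive, and let $\Theta=\max_{k\ge1}\tau_k^2/(c_k\tau_s^2)$.*

1. *For every $\rho$, we have $e^*\le\Theta/R_s^2$.*
2. *If $c_k=w_k$ for all $k$, then $e(q)\le1/R^2$ for every feasible protocol in which the choice of $A$ depends only on $Y$.*
3. *Suppose that $c_1\to0$ with $\tau_s/\sigma$ fixed and $\rho\le c_1^{1/2}$. Then $e^*\ge\{1-o(1)\}/R_s^2$, uniformly in the remaining parameters.*

*In particular, suppose that the types are exchangeable, so that $c_k=w_k=\tau_k^2/\tau_s^2=1/K$. Let $K\to\infty$ with $\rho\le K^{-1/2}$ and $(\tau_0,\tau_s,\sigma)$ fixed. The best gain using only the outcome tends to $1/R^2$, whereas $e^*\to1/R_s^2$.*

**Remark 6.** For exchangeable types with $\tau_0=0$, incomplete profiles bring no benefit as $\rho\to0$. When most of the signal passes through the common factors, the ratio $R^2/R_s^2$ can be arbitrarily large. The design that realizes this advantage lets missingness depend on a partially observed type. Such mechanisms are excluded by the missing-data assumption of Wong, Zeng, and Lin (2023).

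**Remark 7.** The ceiling in part 1 of Theorem 3 remains valid when $G$ is restricted to Gaussian distributions with unknown covariance. Its proof uses linear functions $m_k$ in (3.1), and the feature distributions constructed in Appendix A.2 are then Gaussian.

## 6. Discussion

Near a Gaussian factor model, the design of a study with many features depends on the features only through their numbers, their costs, and $K+1$ variance components of the linear predictor. Treating the effects as negligible can give a poor design even when each coefficient is small, because the relevant quantity is their combined variance.

The results have several limits. Optimality is local to (2.1), and the outcome model must be correct. An analyst who relies on an exact low-dimensional parametric model for the features faces a smaller problem and may do better. The loss is prediction error without sparsity, so variable selection with $p>N$ is not covered. Finally, the theory is first order. It does not determine the best pilot size or the accuracy of the approximations in a given finite sample.

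Two extensions seem worthwhile. The first is to weak common factors: the lower bound does not use (C3), but need not be sharp without it. The second is to censored outcomes, for which the baseline hazard would enter the reduced experiment.

## Appendix A: Technical details

### A.1 The reduced design problem

*Proof of Proposition 1.* We describe protocols by their path probabilities, as in the sequence form of a game (von Stengel, 1996). For an ordered list $s$ of distinct types, let $x_s$ be the probability, given $(Y,\zeta)$, that the assays begin with $s$. It depends only on the information available before the last assay in $s$, and
$$x_\varnothing=1,\qquad x_s\ge0,\qquad \sum_{l\notin s}x_{(s,l)}\le x_s .$$
Conversely, any such family defines a protocol through the ratios $x_{(s,l)}/x_s$. These families form a convex, weak-* compact subset of a finite product of $L^\infty$ spaces.

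The probability $P(A=B\mid Y,\zeta)$ is linear in $x$ and $\mathcal F_B$-measurable. Hence, on $\{A=B\}$, conditioning on $O$ is the same as conditioning on $\mathcal F_B$. Because bounded functions are dense in $L^2$,
$$\sup_{u_k,m_k}\big[2u_k-\mathrm E\{1(k\in A)g_{kA}^2\}\big]=\sup_{u_k}\{2u_k-u_k^2J_k(q)\}=\frac1{J_k(q)} .\tag{A.1}$$
Therefore,
$$V^*=\inf_q\sup_{\lambda,u,m}\Big\{2\sum_kw_ku_k-\lambda\rho-\mathrm E\sum_{k\in A}(w_kg_{kA}^2-\lambda c_k)\Big\}.$$
The expression in braces is affine and continuous on the compact convex set of protocols, and concave in $(\lambda,u,m)$. Thus, the infimum is attained, and the minimax theorem of Fan (1953) allows the infimum and supremum to be exchanged. By backward induction, the maximum over $q$ of the last expectation is $\mathrm E\Phi_\varnothing$. This proves (3.1).

Fix $(\lambda,u,m)$. The functions $g_{kB}$ are pointwise continuous in $\omega$ and have locally bounded fourth moments. The density of $(Y,\zeta)$ is continuous in $L^1$. By truncation, the expression in braces is continuous in $\omega$, uniformly in $q$. Hence, (3.1) is a supremum of continuous functions. □

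**Lemma 1.** *For each $\gamma>0$, there exist $\kappa>0$, $b>0$, and a finite list of pairs $(q,a)$ with the following property. For every $\omega'\in\mathcal K$, some pair in the list is adequate at all $\omega\in\mathcal K$ within distance $b$ of $\omega'$.*

*Proof.* Choose $\kappa<\rho/4$ with $(1-4\kappa/\rho)^{-1}(1-2\kappa)^{-1}<1+\gamma$. Fix $\omega$. Let $q$ follow an optimal protocol with probability $1-4\kappa/\rho$, and assay nothing otherwise. Then $C(q)\le\rho-4\kappa$ and $V(q)=V^*/(1-4\kappa/\rho)$.

Project $1(k\in A)\mathrm E(D\mid O)$ in $L^2$ on the closure of the space of functions $1(k\in A)\mathrm E\{m(\zeta)\mid O\}$. Let $a_k^*$ be the residual. It vanishes when $k\notin A$, and orthogonality gives
$$\mathrm E(a_k^*\mid\zeta)=0,\qquad \mathrm E(a_k^*D)=\mathrm E(a_k^*)^2=J_k(q).$$
Thus, $\mathcal V(q,a^*)=V(q)/(1-2\kappa)<(1+\gamma)V^*$. Truncating $a^*$ at a high level gives a bounded pair that satisfies (3.2).

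For this pair, $C$, $H_k$, and $\mathcal V$ are continuous near $\omega$. By Proposition 1, (3.2) holds on a neighborhood of $\omega$. Take a finite subcover of $\mathcal K$, and choose $b$ by the Lebesgue number lemma. □

### A.2 Proof of parts 1 and 3 of Theorem 1

Fix $(\lambda,u,m)$. By continuity, it suffices to consider $u_k\ne0$ for all $k$. Put $\bar m_k=m_k/u_k$ and $d_k=p_k-r-1$.

*A parametric submodel.* Choose an orthonormal basis of $\mathbb R^{p_k}$ whose first vector is in the direction of $\Xi_k^{1/2}\beta_{0k}$, and whose first $r+1$ vectors span a space containing the columns of $\Xi_k^{-1/2}\Psi_k$. Write $\Xi_k^{-1/2}E_k$ in this basis as $(\zeta_k,\xi_k,Z_k)$, where $Z_k\in\mathbb R^{d_k}$. Then $Z_k$ is a linear function of $S^{(k)}$. Similarly, rotate $U$ to $(\zeta_0,\xi_0)$. Under (2.1), all these coordinates are independent and standard normal.

For $h=(h_1,\ldots,h_K)$, define a single-subject distribution $P_h$ as follows. The distribution of $(\zeta,\xi)$ is unchanged. Given $(\zeta,\xi)$, the $Z_k$ are independent with
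$$Z_k\sim N\{-\bar m_k(\zeta)h_k,\,I\}.$$
The outcome has linear predictor $\alpha_0+\beta_0^{\mathrm T}S+\sum_kh_k^{\mathrm T}Z_k$. This defines a coefficient $\beta_h$ and a feature distribution $G_h$.

Fix $L>0$. Give the coordinates of $h$ independent priors with density proportional to $\cos^2\{\pi N^{1/2}t/(2L)\}$ on $|t|\le LN^{-1/2}$. Each prior has Fisher information $\pi^2N/L^2$, and $\|h\|^2\le L^2p/N$. Since marginalization reduces the chi-squared divergence,
$$\|\mathrm dG_h/\mathrm dG_0-1\|_0^2\le\mathrm E\exp\Big\{\sum_k\bar m_k(\zeta)^2\|h_k\|^2\Big\}-1=O(\|h\|^2).$$
By (C4), the submodel lies in $\mathcal N_N$ for large $N$.

Project $(\widehat\beta-\beta_0)^{\mathrm T}S$ on the $Z_k$ in $L^2(G_0)$, and clip the coefficients to the support of the prior. The resulting estimator $\widehat h$ satisfies
$$(N/p)\|\widehat h-h\|^2\le\min\{4L^2,\ (N/p)\|(\widehat\beta-\beta_h)^{\mathrm T}S\|_0^2\}.$$

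Enlarge the data by revealing $U_i$ at the first assay of subject $i$. Let $Nd_kI_k$ be the prior mean of the trace of the Fisher information for $h_k$ in the enlarged data. The van Trees inequality bounds the Bayes risk of a coordinate from below by the reciprocal of its mean Fisher information plus its prior information (Gill and Levit, 1995). Applying it to each coordinate, and using Jensen's inequality and $1/x\ge2u-u^2x$, gives
$$\mathcal R_N(4L^2)\ge\sum_k\frac{d_k/p}{I_k+\pi^2/L^2}\ge\sum_k\frac{d_k}p\{2u_k-u_k^2(I_k+\pi^2/L^2)\}.\tag{A.2}$$

*Additivity of information.* The complete-data score for $h_k$ is
$$s_k=(D_h-\bar m_k)Z_k-\bar m_k^2h_k,$$
where $D_h$ is the outcome score under $P_h$. Let $\mathcal O_B$ be the enlarged data on one subject when the types in $B$ have been assayed.

The actions of the plan are determined by revealed values and external randomization. Therefore, given the history at any step, the subjects remain independent, and each has its ordinary conditional distribution given its own revealed data. The score of the history is the sum over $i$ of the conditional means of $s_{ik}$.

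These $N$ conditional means are martingales in the step number. Their initial values are independent and centered, and at most one of them changes at each step. They are therefore orthogonal, so
$$I_k=\frac1{Nd_k}\sum_{i=1}^N\sum_B\mathrm E\big\{1(A_i=B)\|\mathrm E_h(s_{ik}\mid\mathcal O_{iB})\|^2\big\}.\tag{A.3}$$

*Approximation of the scores.* Let $P_*$ be the single-subject distribution with $h=0$ and linear predictor $\alpha_0+\tau^{\mathrm T}\zeta$. The Kullback–Leibler divergence of $P_h$ from $P_*$ is $O(\|h\|^2+\|\tau_N-\tau\|^2)$. By the Pinsker and Cauchy–Schwarz inequalities,
$$\int|\varphi|\,|\mathrm dP_h-\mathrm dP_*|\to0,\tag{A.4}$$
uniformly in $h$ and in functions $\varphi$ whose second moments under both distributions are bounded by a fixed constant.

Let $X=d_k^{-1/2}(D-\bar m_k)Z_k$. Under $P_*$, the vector $Z_k$ is centered and independent of all other variables. Hence,
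$$\bar X\equiv\mathrm E_*(X\mid\mathcal O_B)=1(k\in B)\,d_k^{-1/2}Z_k\,g_{kB}/u_k .$$
Both $|D|$ and $|g_{kB}|$ are bounded by a multiple of $1+|Y|+\|\zeta\|$. Thus, $\|X\|$ and $\|\bar X\|$ have bounded moments of each order under both distributions. Taking the supremum over $\mathcal O_B$-measurable vectors $v$ with $\|v\|\le1$, we obtain from (A.4) that
$$\mathrm E_h\|\mathrm E_h(X\mid\mathcal O_B)-\bar X\|=\sup_v(\mathrm E_h-\mathrm E_*)\{v^{\mathrm T}(X-\bar X)\}\to0 .$$
The fourth-moment bound upgrades this to convergence in $L^2(P_h)$. Also, $d_k^{-1/2}s_k-X\to0$ in $L^2(P_h)$, because the outcome score is Lipschitz in the linear predictor. Finally, $\|Z_k\|^2/d_k\to1$ in $L^2(P_h)$. Substitution in (A.3) gives
$$u_k^2I_k=\frac1N\sum_{i=1}^N\mathrm E\{1(k\in A_i)g_{kA_i}^2\}+o(1),\tag{A.5}$$
uniformly over plans.

*Reduction to protocols.* In the $i$th term of (A.5), replace the distribution of subject $i$ by $P_*$, leaving the other subjects unchanged. By (A.4), this changes the term, and the expected cost of subject $i$, by $o(1)$ uniformly in $i$.

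After the replacement, $(Y_i,\zeta_i)$ follows the reduced experiment. It is independent of $h$, the other subjects, the external randomization, and $(\xi_i,Z_i)$. Given those variables, each action on subject $i$ depends only on $Y_i$ and the components of $\zeta_i$ already revealed. The plan therefore induces a protocol $q^{(i)}$, and
$$N^{-1}\sum_iC(q^{(i)})\le\rho+o(1).$$
Every protocol satisfies $\mathrm E\sum_{k\in A}w_kg_{kA}^2\le\mathrm E\Phi_\varnothing+\lambda C(q)$. Consequently,
$$\sum_kw_ku_k^2I_k\le\mathrm E\Phi_\varnothing+\lambda\rho+o(1).$$
Insert this bound in (A.2), and let $N\to\infty$ and then $L\to\infty$. Part 1 follows from (3.1). In part 3, every $q^{(i)}$ equals $q$, and the conclusion follows from (A.1), (A.2), and (A.5). □

### A.3 Proof of part 2 of Theorem 1

It suffices to consider an arbitrary sequence $(\alpha,\beta,\sigma,G)\in\mathcal N_N$. We use repeatedly that
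$$|\mathrm E_G\varphi-\mathrm E_0\varphi|\le\delta_N\|\varphi\|_0 .\tag{A.6}$$
Norms and covariances of functions constructed from $\mathcal I_1$ refer to a new subject, with $\mathcal I_1$ held fixed. Put
$$x_N=\alpha-\widetilde\alpha+(\beta-\widetilde\beta)^{\mathrm T}S,\qquad \widetilde\zeta^{(l)}=(\widetilde\zeta_0^{(l)},\widetilde\zeta_1,\ldots,\widetilde\zeta_K).$$

**Lemma 2.** *Under conditions (C1)–(C4),*

1. $\|x_N\|_0+|\widetilde\sigma-\sigma|=O_p\{(p/N)^{1/2}\}$;
2. *$\widetilde\omega\to\omega$ in probability, and each component of $\widetilde\zeta^{(l)}-\zeta$ has $\|\cdot\|_0$-norm $o_p(1)$; and*
3. *under (2.1), $\operatorname{var}(\widetilde T,\widetilde Z)=I+o_p(1)$ and $\operatorname{cov}(\widetilde Z,\zeta)=o_p(1)$ in operator norm.*

*Proof.* The Cauchy–Schwarz inequality gives $G(\cdot)\le(1+\delta_N)G_0(\cdot)^{1/2}$. Hence, linear functions with unit $\|\cdot\|_0$-norm are uniformly sub-Gaussian under $G$. For $n\ge p$ independent sub-Gaussian vectors, the sample second-moment matrix has operator-norm error $O_p\{(p/n)^{1/2}\}$ (Vershynin, 2012, Remark 5.40). With (A.6), this gives
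$$\mathbb P_1x^2=\{1+o_p(1)\}\|x\|_0^2\quad\text{uniformly over linear functions }x\text{ of }S.\tag{A.7}$$

Every affine function $x$ satisfies $G_0(|x|\ge\|x\|_0/2)\ge1/2$. These events form a class of VC dimension $O(p)$, so their empirical frequencies have uniform error $O_p\{(p/N)^{1/2}\}$ (Vershynin, 2018, Theorem 8.3.23). Thus, for a large constant $L_0$ and with probability tending to one,
$$\mathbb P_11\big(|x|\ge\|x\|_0/2,\ |\alpha+\beta^{\mathrm T}S|\le L_0\big)\ge1/4\quad\text{for all affine }x.\tag{A.8}$$

When $|\alpha+\beta^{\mathrm T}S|\le L_0$, adding $x$ to the linear predictor raises the squared or logistic loss above its tangent by at least a constant times $\min(x^2,1)$. The average gradient at the truth has dual norm $O_p\{(p/N)^{1/2}\}$, by a second-moment calculation. For $\|x\|_0\le1$, the average loss therefore increases by at least
$$c\|x\|_0^2-O_p\{(p/N)^{1/2}\}\|x\|_0,$$
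with $c>0$. The constraint set is convex, and it contains the truth with probability tending to one by (A.7). Convexity of the loss gives the rate for $x_N$. In the linear model, the residual mean square is then $\sigma^2+O_p(N^{-1/2}+p/N)$. This proves part 1.

Suppose that $r\ge1$. The variance of $U-\mathrm E_0(U\mid S^{(k)})$ is $(I+\Psi_k^{\mathrm T}\Xi_k^{-1}\Psi_k)^{-1}$, which tends to zero. By (A.7), the leading $r$ sample canonical correlations between any two types tend to one. Hence, $\widetilde F_k$ differs from its partner variates by $o_p(1)$ in $L^2(G_0)$. Those variates are independent of $E_k$, so the part of $\widetilde F_k$ that involves $E_k$ is $o_p(1)$. It follows that
$$\widetilde F_k=\Gamma_kU+o_p(1),\qquad \Gamma_k\Gamma_k^{\mathrm T}=I+o_p(1).$$

For linear functions of bounded norm, sample projection on $\widetilde F_k$ therefore differs by $o_p(1)$ from population projection on $U$. This is trivially true when $r=0$. The norms of $\widetilde\beta_k^{\mathrm T}S^{(k)}$ are bounded because of the constraint in Step 1. In addition,
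$$\|(\widetilde\beta_k-\beta_{0k})^{\mathrm T}E_k\|_0\le\|(\widetilde\beta-\beta_0)^{\mathrm T}S\|_0=o_p(1).$$
The projections and residuals in Step 2 thus approach $\tau_0\zeta_0$ and $\tau_k\zeta_k$. Part 2 follows from (C2).

By (A.7) and the construction, $\widetilde Z_k$ has covariance $o_p(1)$ with $(\widetilde F_k,\widetilde\zeta_k)$, and hence with $(U,\zeta_k)$. For $l\ne k$, it is independent of $\zeta_l$, and
$$\operatorname{cov}(\widetilde Z_k,\widetilde Z_l)=\operatorname{cov}(\widetilde Z_k,U)\operatorname{cov}(U,\widetilde Z_l)=o_p(1).$$
The remaining assertions of part 3 follow directly from (A.7). □

By Lemmas 1 and 2, the selected pair is adequate at $\omega$ with probability tending to one. Because the list is finite, we may analyze each adequate pair separately. We condition on $\mathcal I_1$ and first ignore the stopping rule in Step 3.

*Two approximations.* Let $\varphi$ be bounded and measurable. Under (2.1), $\widetilde\zeta^{(l)}-\zeta\to0$ in probability, and the distribution of $\widetilde\zeta^{(l)}$ converges to that of $\zeta$ in total variation. Approximating $\varphi$ in $L^1$ by continuous functions shows that
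$$\varphi(\widetilde\zeta^{(l)})-\varphi(\zeta)\to0\quad\text{in probability}.\tag{A.9}$$

Next, suppose that $\varphi_N(S)$ is uniformly bounded and $\varphi_N(S)-\varphi(\zeta)\to0$ in probability under (2.1). Then, uniformly over unit vectors $v$ and affine functions $y$ of $S$ with $\|y\|_0\le1$,
$$\mathrm E_G\{(v^{\mathrm T}\widetilde Z)\,y\,\varphi_N\}=\mathrm E_0\{(v^{\mathrm T}\widetilde Z)\,y\}\,\mathrm E\varphi(\zeta)+o_p(1).\tag{A.10}$$
To see this, replace $G$ by $G_0$ using (A.6), and replace $\varphi_N$ by $\varphi$ using Hölder's inequality. Then replace $v^{\mathrm T}\widetilde Z$ by its residual on $\zeta$, using Lemma 2. That residual is centered, Gaussian, and independent of $\zeta$, so the identity becomes exact.

*Bias.* Let $b_k(y,S)$ be the mean of $\widetilde a_k$ given $Y=y$ and $S$. It is a finite sum, over assay paths, of bounded functions of $(y,\widetilde\zeta^{(l)})$. Both $\mathrm E(\widetilde a_k\mid S)$ and $\bar a_k(S)$ are integrals of $b_k$ against $f$, at the true and fitted parameters, respectively.

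The first and second derivatives of $f$ in the linear predictor and $\sigma$ have uniformly bounded $L^1$ norms in $y$. Taylor's theorem therefore gives
$$\mathrm E(\widetilde a_k\mid S)-\bar a_k(S)=\varphi_{Nk}(S)x_N+\chi_{Nk}(S)(\sigma-\widetilde\sigma)+O\{x_N^2+(\sigma-\widetilde\sigma)^2\},$$
where $\varphi_{Nk}$ and $\chi_{Nk}$ are bounded. Apply (A.9) for each $y$ and integrate. This shows that $\varphi_{Nk}-\mathrm E(a_kD\mid\zeta)\to0$ in probability, and that $\chi_{Nk}$ likewise approaches a bounded function of $\zeta$.

Write $(\beta-\widetilde\beta)^{\mathrm T}S=\Delta_0^{\mathrm T}\widetilde T+\sum_k\Delta_k^{\mathrm T}\widetilde Z_k$. Multiply the expansion by $v^{\mathrm T}\widetilde Z_k$, and apply (A.10) with $y$ proportional to $x_N$ and with $y=1$. The remainder contributes $O_p(p/N)$, uniformly over unit vectors $v$. Since $H_k(\widetilde\omega)\to H_k$, Lemma 2 yields
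$$\|\mathrm E(\widehat\Delta_k\mid\mathcal I_1)-\Delta_k\|=o_p\{(p/N)^{1/2}\}.\tag{A.11}$$

*Variance.* The same use of (A.6) and (A.9) gives
$$\mathrm E(\widetilde a_k^2\mid\mathcal I_1)\to\mathrm Ea_k^2,\qquad \mathrm E(\bar a_k^2\mid\mathcal I_1)\to\mathrm E\{\mathrm E(a_k\mid\zeta)^2\}$$
in probability. Also, $\|\widetilde Z_k\|^2/p_k\to1$ in $L^1(G)$. Given $\mathcal I_1$, the two terms in (3.3) are independent averages of independent vectors. Bounding their variances by second moments and using (A.11), we obtain
$$\frac Np\sum_{k=1}^K\mathrm E(\|\widehat\Delta_k-\Delta_k\|^2\mid\mathcal I_1)\le\mathcal V(q,a)+o_p(1).\tag{A.12}$$

*The remaining directions.* Put $t=(1,\widetilde T^{\mathrm T})^{\mathrm T}$ and $\widetilde\eta=\widetilde\alpha+\widetilde\beta^{\mathrm T}S$. The matrix $\Lambda=\mathrm E_G\{\mu'(\widetilde\eta)tt^{\mathrm T}\}$ has fixed dimension. With probability tending to one, its eigenvalues are bounded away from zero, by Lemma 2 and the population version of (A.8). Taylor's theorem and (A.10) give
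$$\mathrm E[\{Y-\mu(\widetilde\eta)\}t\mid\mathcal I_1]=\Lambda(\alpha-\widetilde\alpha,\Delta_0^{\mathrm T})^{\mathrm T}+o_p\{(p/N)^{1/2}\}.$$
The sample gradient and Hessian on $\mathcal I_2$ differ from their conditional means by $O_p(N^{-1/2})$. Since $p\to\infty$, it follows that $\|\widehat\Delta_0-\Delta_0\|^2=o_p(p/N)$.

*Conclusion.* By (A.6), (A.9), and the law of large numbers, the cost divided by $N$ converges in probability to $2\kappa+(1-2\kappa)C(q)<\rho$. The stopping rule is thus invoked with probability tending to zero. By Lemma 2,
$$\|(\widehat\beta-\beta)^{\mathrm T}S\|_0^2=\{1+o_p(1)\}\sum_{k=0}^K\|\widehat\Delta_k-\Delta_k\|^2 .$$
The loss is truncated at $\ell$, so events of vanishing probability and $o_p(1)$ terms do not affect its limiting expectation. The result follows from (A.12) and (3.2). □

### A.4 Proofs of Theorems 2 and 3

Let $\phi$ be the standard normal density, and let $I(\cdot)$ denote Fisher information for location. We use three classical facts.

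- The identity $\mathcal B(Q)=1-I(Q*\phi)$ holds (Brown, 1971).
- The functional $I$ is weakly lower semicontinuous and does not increase under convolution.
- Among distributions on $[-1,1]$, the minimum of $I$ is $\pi^2$, attained only by the density $\cos^2(\pi t/2)$.

See Bickel (1981), whose argument we adapt in part 3.

We also need the weak continuity of $\mathcal B$. With $f_Q=Q*\phi$, the Cauchy–Schwarz inequality gives
$$f_Q'(x)^2/f_Q(x)\le\int(x-t)^2\phi(x-t)\,\mathrm dQ(t).$$
Both sides converge pointwise under weak convergence of $Q$, and the right-hand side always integrates to one. Continuity follows from the generalized dominated convergence theorem.

*Proof of Theorem 2.* Put $\eta=\tau^{\mathrm T}\zeta$. Then $\vartheta=RY/\sigma$ and $\eta\mid Y\sim N(R^2Y,R^2\sigma^2)$. Thus, $X=\eta/(R\sigma)$ satisfies $X\mid\vartheta\sim N(\vartheta,1)$. This remains true among the selected subjects, because selection depends only on $Y$. Moreover,
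$$D=\frac{\vartheta}{R\sigma}-\frac{\eta}{\sigma^2},$$
and $Y$ is independent of $\zeta$ given $\eta$. The minimization in (2.2) is therefore Bayes estimation of $\vartheta$ from $X$, and
$$J_k(q)=\frac{\rho\,\mathcal B(Q)}{R^2\sigma^2}\quad\text{for every }k.\tag{A.13}$$
This gives the formula for the gain. Brown's identity gives $\mathcal B(Q)<1$.

The feasible priors are those with $Q\le\rho^{-1}N(0,\|\tau\|^2/\sigma^2)$. They form a convex, weakly compact set, so a maximizer $Q^*$ exists. For a feasible $Q$, let $\varrho_t$ be the risk function of the Bayes rule for $(1-t)Q^*+tQ$. Then
$$\mathcal B(Q^*)\ge(1-t)\int\varrho_t\,\mathrm dQ^*+t\int\varrho_t\,\mathrm dQ\ge(1-t)\mathcal B(Q^*)+t\int\varrho_t\,\mathrm dQ .$$
The Bayes rules converge pointwise as $t\downarrow0$. By Fatou's lemma,
$$\int\varrho_0\,\mathrm dQ\le\mathcal B(Q^*)=\int\varrho_0\,\mathrm dQ^* .\tag{A.14}$$
Hence, $q^*$ equals one where $\varrho_0$ is above some level, and zero where it is below that level.

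By Jensen's inequality, the Bayes rule $d$ for $Q^*$ satisfies
$$\exp[\{d(x)-x\}^2/2]\le\{(2\pi)^{1/2}f_{Q^*}(x)\}^{-1}.$$
It thus has at most linear growth, so $\varrho_0$ is real analytic. If $\varrho_0$ were constant, it would equal $\mathcal B(Q^*)<1$, whereas the minimax risk for an unrestricted normal mean is one. Its level sets therefore have measure zero, and equality in (A.14) determines $Q$ uniquely. Any other maximizer of $\mathcal B$ gives equality in (A.14), since $\mathcal B(Q)\le\int\varrho_0\,\mathrm dQ$. This proves part 1.

For the limits, a distribution of $\bar Y$ among the selected subjects is feasible exactly when its density is at most $z\phi(zt)/\rho$. Gaussian tail bounds give two facts as $\rho\to0$.

(a) The feasible distributions are tight, and every weak limit is supported on $[-1,1]$.

(b) Every bounded density with compact support in $(-1,1)$ is eventually feasible.

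The densities in (b) are weakly dense among distributions on $[-1,1]$. In part 2, continuity of $\mathcal B$ therefore gives $\mathcal B(Q^*)\to\mathcal B_{M_\infty}$. Uniqueness of the least favorable prior gives the convergence of $Q^*$. Under $q_{\mathrm{ext}}$, the prior converges to equal masses at $\pm M_\infty$. The last assertion of part 2 follows from the result of Casella and Strawderman stated in Section 5.

In part 3, $M\to\infty$, and the distribution of $X/M$ has Fisher information $M^2\{1-\mathcal B(Q)\}$. By (b), the squared-cosine density rescaled to $[-b,b]$ is eventually feasible for each $b<1$. Hence,
$$\limsup M^2\{1-\mathcal B(Q^*)\}\le\pi^2/b^2 .$$
Let $b\uparrow1$. The variables $X/M$ and $\bar Y$ have the same weak limits, which are supported on $[-1,1]$ by (a). Lower semicontinuity and the extremal property of the squared-cosine density now give both the expansion and the weak convergence.

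Under $q_{\mathrm{ext}}$, we have $\mathrm E(|\vartheta|-M)^2=O(z^{-2})$. The signs of $X$ and $\vartheta$ differ with probability at most $e^{-M^2/2}$. The estimator $M\operatorname{sgn}(X)$ thus has Bayes risk $O(z^{-2}+M^2e^{-M^2/2})$, which tends to zero. □

*Proof of Theorem 3.* Put $W=\sum_{k\ge1}\tau_k\zeta_k$ and $g_B=\mathrm E(D-W/\tau_s^2\mid\mathcal F_B)$. The variable $D-W/\tau_s^2$ is uncorrelated with $Y$, so $g_\varnothing=0$. Let $W_B=\sum_{k\in B}\tau_k\zeta_k$ and $t_B=\sum_{k\in B}\tau_k^2/\tau_s^2$. Gaussian conditioning gives
$$g_B=-\frac{W_B}{\tau_s^2}+\frac{t_B\,(Y-\tau_0\zeta_0-W_B)}{\sigma^2+(1-t_B)\tau_s^2}.$$
The two terms are independent. Thus, with $\Theta'=\Theta/(\sigma^2R_s^2)$,
$$v(B)\equiv\mathrm Eg_B^2=\frac{t_B}{\tau_s^2}+\frac{t_B^2}{\sigma^2+(1-t_B)\tau_s^2}\le\frac{t_B}{\sigma^2R_s^2}\le\Theta'\sum_{k\in B}c_k .$$
The increment $g_{B\cup\{l\}}-g_B$ is centered and independent of $\mathcal F_B$, with variance $v(B\cup\{l\})-v(B)$. Summing over the steps of any protocol gives
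$$\mathrm Eg_A^2=\mathrm Ev(A)\le\Theta'C(q).$$
In (3.1), take $u_k=u=1/(\Theta'\rho)$, $m_k=uW/\tau_s^2$, and $\lambda=u^2\Theta'$. Because $\sum_{k\in A}w_k\le1$, we have $\mathrm E\Phi_\varnothing\le0$. Hence, $V^*\ge1/(\Theta'\rho)$, which proves part 1.

For part 2, use $m=\tau^{\mathrm T}\zeta/\|\tau\|^2$ in (2.2). The variable $D-m$ is uncorrelated with $Y$ and has variance $1/(\sigma^2R^2)$. For each $B$, its conditional mean given $\mathcal F_B$ is therefore independent of $Y$ and has no larger variance. When the choice of $A$ depends only on $Y$, it follows that $J_k\le P(k\in A)/(\sigma^2R^2)$. Since $c_k=w_k$, Jensen's inequality gives
$$V(q)\ge\frac1{\sum_kw_kJ_k}\ge\frac{\sigma^2R^2}{\rho}.$$

For part 3, put $\rho'=c_1^{1/2}$ and $\nu=\rho/(c_1+\rho')\le1$. Assay type 1 with probability $\nu$, independently of $Y$. For a subject so assayed, apply the best two-phase design with fraction $\rho'$ to the adjusted outcome $Y-\tau_0\zeta_0$. Assay all remaining types if the subject is selected. The cost is at most $\nu(c_1+\rho')=\rho$.

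The adjusted outcome has linear predictor $W$ and coefficient of determination $R_s^2$. Keeping only the complete subjects in (2.2) and applying (A.13) gives
$$J_k\ge\frac{\nu\rho'\,\mathcal B(Q^*)}{\sigma^2R_s^2}\quad\text{for all }k,\qquad\text{so}\qquad e^*\ge\frac{\rho'}{c_1+\rho'}\,\frac{\mathcal B(Q^*)}{R_s^2}.$$
Here $\mathcal B(Q^*)$ depends only on $\rho'$ and $\tau_s/\sigma$, and it tends to one by part 3 of Theorem 2. This proves part 3.

For exchangeable types, $\Theta=1$. The final assertion follows from parts 1–3 and part 3 of Theorem 2. □
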